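# Planning Is Hard in Wasserstein-Contractive Parameterized Action MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in Parameterized Action Markov Decision Processes (PAMDPs) with Lipschitz rewards and Wasserstein-contractive transitions, the setting in which Zhang et al. (2024) analyze model-based reinforcement learning. We prove that planning remains intractable for every fixed contraction coefficient, even with an exact model and one scalar action parameter. On a cube of dimension at least $1/\epsilon$, with an undiscounted horizon between $1/\epsilon$ and $\mathrm{poly}(1/\epsilon)$, coming within $\epsilon$ per step of the optimal feedback policy takes $\exp(\epsilon^{-1+o(1)})$ freshly sampled transitions in the worst case. This matches exhaustive tree search. When the model is given as circuits and contracts in a metric that is not given to the planner, approximating the optimal value is PSPACE-complete. The models in the first lower bound contract for each fixed random seed. All such models can be solved with $\exp(O(\log^2(1/\epsilon)))$ calls per decision if seeds can be reused.

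## 1 Introduction

Many control problems ask the agent to choose a discrete action together with its continuous parameters, such as a kick together with its direction. PAMDPs (Masson et al., 2016) formalize these problems. Zhang et al. (2024) brought model-based learning to this setting with DLPA, which learns a dynamics model and plans by sampling rollouts from it. Their analysis assumes that transitions are Lipschitz in the state, in Wasserstein distance, with a coefficient $L<1$. Model errors then do not compound.

Their regret bound also contains the errors of the planner, and it leaves open how much computation is needed to make those small. Contraction suggests that little is needed. Two copies of the system that receive the same actions can be coupled to lie within expected distance $L^t$ after $t$ steps, so the system remembers only about $\log(1/\epsilon)$ steps. The usual hard instances also disappear. A combination lock makes one mistake permanent, and under contraction such a lock of depth $n$ can protect a prize of only $O(L^n)$.

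We show that planning is nevertheless about as hard as it is without contraction. Our results hold for every fixed $L\in(0,1)$, with Lipschitz rewards, undiscounted returns and the optimal feedback policy as the benchmark.

1. **Sample complexity.** On the cube $[0,1]^p$, with at least one continuous parameter and $1/\epsilon\le H\le\mathrm{poly}(1/\epsilon)$, we determine how many freshly sampled transitions are needed for regret $\epsilon H$. The answer is $\epsilon^{-\Theta(p)}$ when $p\le\epsilon^{-\alpha}$ for a fixed $\alpha<1$, and $\exp(\epsilon^{-1+o(1)})$ when $p\ge1/\epsilon$. These are the costs of gridding the state space and of searching the full tree.
2. **Computational complexity.** For models given as circuits, the promise of contraction in some metric leaves value approximation PSPACE-complete. Every such planning problem therefore reduces in polynomial time to a contractive one.
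3. **The role of seeds.** Models that contract for each fixed seed can be solved with quasi-polynomially many calls if seeds can be reused. Our first lower bound holds within this class, so common random numbers turn an exponential cost into a quasi-polynomial one.

Both hardness proofs use one mechanism. The dynamics forget the past, but the reward makes the agent copy the past into its action parameter in encrypted form.

## 2 Background

### 2.1 Parameterized Action Markov Decision Processes

A PAMDP has a Polish state space $(S,d_S)$ of diameter at most 1, actions $a=(k,z)\in\{1,\dots,K\}\times[0,1]^d$, a transition kernel $T(\cdot|s,a)$ and a reward $R(s,a)\in[-1,1]$. All norms are sup norms, and $W$ is the 1-Wasserstein distance. The optimal values are given by $V_0=0$ and
$$Q_h(s,a)=R(s,a)+\mathbb E_{s'\sim T(\cdot|s,a)}V_{h-1}(s'),\qquad V_h(s)=\max_aQ_h(s,a).$$
The regret of an agent started at $s_0$ is $V_H(s_0)-\mathbb E\sum_{t<H}R(s_t,a_t)$.

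### 2.2 Model Predictive Control (MPC)

An MPC agent consults a model before each real action. We allow any randomized, adaptive planner, with unlimited memory across decisions. The model is exact. It is implemented by a sampler $f(s,a,w)$, which has law $T(\cdot|s,a)$ when the seed $w$ is drawn from a fixed distribution. We consider three forms of access.

- **Fresh samples.** The planner chooses any $(s,a)$ and receives $R(s,a)$ and $f(s,a,w)$ for a new, unobserved seed.
- **Reusable seeds.** The planner may draw seeds and use each in many calls.
- **Circuits.** Here $K=d=1$ and states are bit strings. The planner receives Boolean circuits for $f(s,z,w)$ and $R(s,z)$ at $z\in\{0,1/J,\dots,1\}$. Between these points, $T$ and $R$ are interpolated linearly. The seed is a uniform integer below a given bound, and rewards have a given common denominator.

## 3 Related Work

Most PAMDP algorithms are model-free (Masson et al., 2016; Hausknecht & Stone, 2016; Xiong et al., 2018). The analysis of DLPA extends the Lipschitz model-error bounds of Asadi et al. (2018). Its sample bound for the planner's parameter error treats the samples as draws from the optimal parameter distribution, so it does not address how that distribution is found. For linear dynamics with strongly convex costs, logarithmic lookahead is known to suffice (Lin et al., 2021).

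General planners either grid the state space (Chow & Tsitsiklis, 1991) or sample a tree (Kearns et al., 2002). With finitely many actions and a fixed discount $\gamma$, multilevel Monte Carlo has cost polynomial in $1/\epsilon$ (Beck et al., 2023). The closest work is Belomestny (2026), who obtains accuracy exponents of order $\min\{p,\log K/(1-\gamma)\}$ for Wasserstein non-expansive transitions. That class permits $L=1$. Our results show that strict contraction cannot take the place of discounting.

Combination locks with random observations are a standard source of lower bounds (Sekhari et al., 2021; Krishnamurthy et al., 2025). General succinct stochastic planning is PSPACE-hard (Papadimitriou, 1985). Our reduction uses the sum-check proof of $\mathrm{IP}=\mathrm{PSPACE}$ (Lund et al., 1992; Shamir, 1992), in the layered form of Goldwasser et al. (2015). The new step in both cases is to obtain contraction. Our upper bounds use known ideas: sparse sampling, fixed seeds (Ng & Jordan, 2000), windows of sampled randomness (Pla et al., 2026), and the representation of a stable system by its recent inputs (Zamani et al., 2015).

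## 4 Contractive Models with Parameterized Actions

### 4.1 A Masked Combination Lock

Fix integers $M\ge2$ and $m,\ell\ge1$, and a resolution $0<\eta\le L^{m-1}/(4M)$. Put
$$n=M^m,\qquad G=\lfloor1/\eta\rfloor,\qquad\theta=L\eta/2,\qquad P=\theta/8.$$
A state $s=(x,u,b)\in[0,1]^{\ell+m+1}$ consists of a *name* $x\in[0,1]^\ell$, a *register* $u\in[0,1]^m$ and a scalar $b$. The action is a scalar $z\in[0,1]$.

**Lattice points.** The $4M$ values in $Z=\{i/(4M):0\le i<4M\}$ encode triples $(\sigma,\beta,\zeta)$. Here $\sigma$ is one of $M$ *symbols*, $\beta$ is an *echo* bit and $\zeta$ is a *guess* bit. Let $X=\{0,\eta,\dots,(G-1)\eta\}^\ell$. A *lattice point* is a triple $(x,u,z)$ with $x\in X$, $u_i\in L^{i-1}Z$ and $z\in Z$. Distinct lattice points are at least $\eta$ apart.

**The clock.** Fix a cyclic word of length $n$ that contains each word of $m$ symbols exactly once (de Bruijn, 1946). The symbols in a lattice register, read from $u_m$ to $u_1$, determine a *phase* $j\in\{0,\dots,n-1\}$ on this cycle. Shifting in the *correct* symbol advances the phase by one modulo $n$.

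**Secrets.** A *node* is a pair $v=(x,j)$ of a name in $X$ and a phase. Each node has a key bit $\kappa(v)$ and a mask bit $c(v)$, with $c(v)=0$ at phase $n-1$.

A lattice point $\lambda$ and a seed $w\in X$ define an edge $e=e(\lambda,w)$ from $v=(x,j)$ to $v'=(w,j')$, where $j'$ is the phase after shifting in $\sigma$. The edge is *forward* if $j<n-1$ and $\sigma$ is correct. It is *live* if it is forward and $\zeta=\kappa(v)$. Its signal and its masked bit are
$$g(e)=\begin{cases}0&e\text{ is not live},\\1&e\text{ is live and }j=0,\\\beta\oplus c(v)&e\text{ is live and }j>0,\end{cases}\qquad B(e)=g(e)\oplus c(v').\tag{1}$$

**Dynamics.** Draw $w$ uniformly from $X$ and set
$$x'=w,\qquad u'=(z,Lu_1,\dots,Lu_{m-1}),\qquad b'=L\max_\lambda B(e(\lambda,w))\big(\tfrac\eta2-\|(x,u,z)-\lambda\|\big)_+.\tag{2}$$
At a lattice point, $b'=\theta B(e)$. The next state does not depend on $b$. The signal survives only because the agent echoes $b$, which supplies the old signal under a one-time pad.

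**Reward.** A *legal point* is a tuple $\xi=(x,u,\theta\beta,z)$, where $(x,u,z)$ is a lattice point whose action has the correct symbol and echo $\beta$. Let $\mathrm{prize}(\xi)$ be 1 if the phase is $n-1$ and $\beta=1$, and 0 otherwise. Define
$$R(s,z)=-P+\max_{\xi\text{ legal}}\big(P+P\,\mathrm{prize}(\xi)-\|(s,z)-\xi\|\big)_+.\tag{3}$$
The reward does not depend on the secrets. The initial state has $x=0$, $b=0$ and a lattice register of phase 0.

### 4.2 A Model That Verifies Proofs

Let $\Phi=\mathsf Q_1y_1\cdots\mathsf Q_\nu y_\nu\,\varphi(y)$ be a quantified CNF formula in which each variable occurs at most three times. In this subsection $n=\nu(\nu+3)/2$, and $\mathbb F$ is a prime field of size $q\in[16(n+1),32(n+1)]$.

**Polynomials.** Let $F_i$ be the multilinear polynomial whose value on $\{0,1\}^i$ is the truth value of $\Phi$ with its first $i$ variables fixed. Let $O_i(a,b)=ab$ if $\mathsf Q_i=\forall$, and $O_i(a,b)=a+b-ab$ otherwise. Writing literals as $y_l$ or $1-y_l$, let
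$$\tilde\varphi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}(1-\text{literal})\Big).$$

**Protocol.** A *position* $\pi$ consists of a round number $j\in\{0,\dots,n\}$, the past challenges and a claim $v\in\mathbb F$. It is *true* if $v$ equals the target specified below. The initial position $\pi_0$ has claim 1.

There are stages $i=0,\dots,\nu$. Stage $i$ starts with the target $\sum_{y\in\{0,1\}^i}\omega(y)F_i(y)$, where $\omega$ is an explicit multilinear polynomial and $\omega=1$ at stage 0. This target equals $\sum_{y\in\{0,1\}^i}\Gamma(y)$, where
$$\Gamma(y)=\omega(y)\,O_{i+1}\big(F_{i+1}(y,0),F_{i+1}(y,1)\big)\quad(i<\nu),\qquad\Gamma=\omega\tilde\varphi\quad(i=\nu).$$
The polynomial $\Gamma$ has degree at most 4 in each variable. Stage $i$ has $i$ sum rounds, followed by one gate round if $i<\nu$. Every round has $q^5$ possible messages.

- **Sum round $l$.** The target is the sum of $\Gamma(r_1,\dots,r_{l-1},y_l,\dots,y_i)$ over Boolean $y_l,\dots,y_i$. A message is a polynomial $h$ of degree at most 4. It is *admissible* if $h(0)+h(1)=v$. The challenge $r_l$ is uniform in $\mathbb F$, and the new claim is $h(r_l)$.
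- **Gate round.** The target is $\Gamma(r)$. A message is a pair $(t_0,t_1)\in\mathbb F^2$ or one of $q^5-q^2$ dummies. A pair is admissible if $\omega(r)O_{i+1}(t_0,t_1)=v$. An initial segment of the dummies is declared admissible, so that exactly $q^2$ messages are. The challenge $(\lambda_0,\lambda_1)$ is uniform in $\mathbb F^2$. The new claim is $\lambda_0t_0+\lambda_1t_1$ for a pair, and an independent uniform element for a dummy.

After a gate round the target is $\lambda_0F_{i+1}(r,0)+\lambda_1F_{i+1}(r,1)$. It has the form required for stage $i+1$, with
$$\omega(y)=\big(\lambda_0(1-y_{i+1})+\lambda_1y_{i+1}\big)\prod_{l\le i}\big(r_ly_l+(1-r_l)(1-y_l)\big).$$
After all $n$ rounds the target is $\omega(r)\tilde\varphi(r)$, which is computable in polynomial time.

**Dynamics.** A state is a position $\pi$ together with a permutation $\psi$ of the messages. The initial state is $(\pi_0,\mathrm{id})$. An action is a pair $(j',\mu)$ of a round number and a message.

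If $j'=j+1\le n$, the round is played with the message $\psi(\mu)$, *whether or not it is admissible*. Otherwise the position is reset to $\pi_{j'}$, where for $j'\ge1$ this position has round $j'$, all challenges zero and claim zero. In both cases a fresh uniform permutation is drawn. We place the $J+1=(n+1)q^5$ actions at the points $\{0,1/J,\dots,1\}$.

**Reward.** An action is *legal* if $j'\equiv j+1\pmod{n+1}$ and, when $j<n$, the message $\psi(\mu)$ is admissible. With $\rho=L/(2J)$, set
$$R=\rho\big(\mathbb 1\{j=n\text{ and }\pi\text{ is true}\}-\mathbb 1\{\text{the action is illegal}\}\big).\tag{4}$$

## 5 Analysis

This section states the guarantees, and Appendix B proves them. Constants may depend on $K$, $d$ and $L$.

**Definition 5.1.** A PAMDP is *$L$-contractive* if, for all $s,s',k,z,z'$,
$$|R(s,k,z)-R(s',k,z')|\le d_S(s,s')+\|z-z'\|,$$
$$W\big(T(\cdot|s,k,z),T(\cdot|s',k,z')\big)\le L\,d_S(s,s')+\|z-z'\|.$$
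Its sampler is *pathwise contractive* if the second bound holds for $d_S(f(s,k,z,w),f(s',k,z',w))$, for every seed $w$.

The first condition is a normalized form of the assumption of Zhang et al. (2024). Their Lipschitz conditions in $k$ follow from boundedness.

Let $\mathcal N(\epsilon,p,H)$ be the smallest budget of transitions, real and simulated together, with which a fresh-sample planner has regret at most $\epsilon H$ on every $L$-contractive PAMDP on $([0,1]^p,\|\cdot\|)$.

**Theorem 5.2.** *Fix $K\ge1$, $d\ge1$ and $L\in(0,1)$. There are $c,C>0$ such that, for all sufficiently small $\epsilon$, all $p\ge1$ and all $H\ge1/\epsilon$,*
$$c\min\Big\{p,\ \frac1\epsilon e^{-C\sqrt{\log(1/\epsilon)}}\Big\}\le\log\mathcal N(\epsilon,p,H)\le\log H+C\min\Big\{p,\frac1\epsilon\Big\}\log\frac1\epsilon.$$
*For each fixed $\alpha\in(0,1)$, if $p\le\epsilon^{-\alpha}$ and $\epsilon$ is small enough, the lower bound improves to $c_\alpha\,p\log(1/\epsilon)$. The lower bounds hold even if the reward function is known and the sampler is pathwise contractive.*

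Think of a courier who receives an encrypted note at each stop and must read it aloud at the next one. No stop keeps records, so the route has almost no memory. The message still travels the whole way, and the courier learns nothing by carrying it. A courier who could replay one stop with the same encryption pad would see at once which choices change the message. Fresh samples never allow this comparison.

**Theorem 5.3.** *Fix a rational $L\in(0,1)$. The input is a circuit model, a state $s_0$, a threshold $\tau$, and $J$, $H$, $1/\epsilon$ in unary. It is promised that the model is $L$-contractive for some metric on its reachable states. Distinguishing $V_H(s_0)\ge\tau+\epsilon H$ from $V_H(s_0)\le\tau$ is PSPACE-complete.*

The metric is not part of the input, and we do not claim that it is efficiently computable. A polynomial-time planner with regret $\epsilon H$ on these models would give $\mathrm{PSPACE}=\mathrm{BPP}$, since one could run it in simulation at accuracy $\epsilon/2$ and average its returns.

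**Proposition 5.4.** *Fix $K$, $d$ and $L\in(0,1)$. Given reusable seeds for a pathwise contractive sampler of an $L$-contractive PAMDP, regret $\epsilon H$ is achievable with $\exp(O(\log^2(1/\epsilon)))$ calls and arithmetic operations per decision. This holds for every state space and horizon, and the planner never evaluates the metric.*

In particular, a hidden metric alone does not explain Theorem 5.3. The difficulty is that Wasserstein contraction asserts that a good coupling exists without giving the planner a way to sample it.

The sample lower bound also has a version without continuous parameters.

**Corollary 5.5.** *Fix $d=0$, $K\ge8$ and $L\in(0,1)$, and put $M=\lfloor K/4\rfloor$. For $p,H\ge1/\epsilon$,*
$$\log\mathcal N(\epsilon,p,H)=\Omega\big(\epsilon^{-\log M/\log(M/L)}\big).$$

## 6 Conclusion

Wasserstein contraction controls the effect of model error, but it leaves feedback planning intractable in the worst case. An efficient guarantee for a DLPA-style planner needs a further assumption. Pathwise contraction with reusable seeds is one that gives quasi-polynomial cost. It holds, for example, for a contractive mean predictor with additive noise, clipped to the cube. Our hard models are not of that form.

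Two questions remain open. We do not know whether Theorem 5.3 holds for an efficiently computable metric, or whether the exponent in Corollary 5.5 is tight.

## References

- Asadi, Misra, Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
- Beck, Jentzen, Kleinberg, Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
- Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.
- Chow, Tsitsiklis. An optimal one-way multigrid algorithm for discrete-time stochastic control. IEEE TAC, 1991.
- de Bruijn. A combinatorial problem. Proc. KNAW, 1946.
- Goldwasser, Kalai, Rothblum. Delegating computation: interactive proofs for muggles. JACM, 2015.
- Hausknecht, Stone. Deep reinforcement learning in parameterized action space. ICLR, 2016.
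- Kearns, Mansour, Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
- Krishnamurthy, Li, Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Lin, Hu, Shi, Sun, Qu, Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. NeurIPS, 2021.
- Lund, Fortnow, Karloff, Nisan. Algebraic methods for interactive proof systems. JACM, 1992.
- Masson, Ranchod, Konidaris. Reinforcement learning with parameterized actions. AAAI, 2016.
- Ng, Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. UAI, 2000.
- Papadimitriou. Games against nature. JCSS, 1985.
- Pla, Richard, Abeille, Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026.
- Sekhari, Dann, Mohri, Mansour, Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
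- Shamir. IP = PSPACE. JACM, 1992.
- Stockmeyer, Meyer. Word problems requiring exponential time. STOC, 1973.
- Xiong et al. Parametrized deep Q-networks learning. arXiv:1810.06394, 2018.
- Zamani, Abate, Girard. Symbolic models for stochastic switched systems: a discretization and a discretization-free approach. Automatica, 2015.
- Zhang, Fu, Miao, Konidaris. Model-based reinforcement learning for parameterized action spaces. ICML, 2024. arXiv:2404.03037.

## A Algorithm

One scheme gives all three upper bounds. Put
$$\Lambda=\frac1{1-L},\qquad H_0=\Big\lceil\frac{2\Lambda}\epsilon\Big\rceil,\qquad\delta=\frac\epsilon{40\Lambda H_0},\qquad I=\lceil C\epsilon^{-6}\rceil,$$
where $C$ is a large constant. Let $A_\delta$ contain every discrete action paired with each point of a $\delta$-net of $[0,1]^d$, so that $|A_\delta|=\mathrm{poly}(1/\epsilon)$. Divide the horizon into blocks of length $H_0$, the last possibly shorter.

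At a state $s$ with $h$ steps left in the block, proceed as follows.

1. Let layer 0 consist of $s$.
2. For $i=0,\dots,h-1$, each vertex $y$ of layer $i$ and each $a\in A_\delta$, draw $I$ successors. Assign each to a vertex of layer $i+1$ whose state is within $\delta$ of it.
3. Set $\hat V=0$ on layer $h$. Working backward, let $\hat Q(y,a)$ be $R(y,a)$ plus the average of $\hat V$ over the assigned successors, and let $\hat V(y)=\max_{a\in A_\delta}\hat Q(y,a)$.
4. Execute a maximizer of $\hat Q(s,\cdot)$.

Step 2 has three implementations.

- **Tree.** Use fresh samples, and make each successor its own vertex.
- **Grid.** Use fresh samples, and round successors to a $\delta$-grid of $[0,1]^p$.
- **Window.** Draw $I$ new seeds for each layer and share them within it. Let $m_0=\lceil\log\delta/\log L\rceil$. A vertex of layer $i$ is the list of the last $\min\{i,m_0\}$ action–seed pairs, and its state is obtained by applying this list to $s$. A successor is assigned by appending the new pair, and dropping the oldest pair if the list is too long.

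## B Proofs

### B.1 Upper bounds

*Proof of the upper bound in Theorem 5.2 and of Proposition 5.4.* Since $1+L\Lambda=\Lambda$, induction shows that $V_h$ is $\Lambda$-Lipschitz and that $Q_h$ is $2\Lambda$-Lipschitz in $z$. In particular, $\sup V_h-\inf V_h\le\Lambda$.

We have $V_{h+h'}(s)\le V_h(s)+\sup V_{h'}$. Replacing the optimal value by the sum of the optimal block values, each taken at the state where its block starts, therefore loses at most $\Lambda$ per block boundary. The total is at most $\Lambda H/H_0\le\epsilon H/2$. Within a block, regret is the sum of the expected gaps $V_h(s)-Q_h(s,a)$. It suffices to bound each expected gap by $\epsilon/2$.

All three implementations assign successors within distance $\delta$. For the window, the successor and its assigned state either coincide or arise by applying the same $m_0$ pairs to two starting states. They are thus within $L^{m_0}\le\delta$.

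Given the draws that built layer $i$, the $I$ successors of a fixed $(y,a)$ in that layer are independent with law $T(\cdot|y,a)$. By Hoeffding's inequality, their average of $V_{h-i-1}$ is within $\Lambda\delta$ of its mean, except with probability $2e^{-2I\delta^2}$. There are at most $H_0(|A_\delta|I)^{H_0}$ pairs $(y,a)$. Since $\delta=\Theta(\epsilon^2)$, for large $C$ all these averages are accurate except with probability $\epsilon/(12\Lambda)$.

On that event each layer adds error at most $\Lambda\delta$ from sampling, $\Lambda\delta$ from assignment and $2\Lambda\delta$ from the action net. Hence $|\hat Q(s,a)-Q_h(s,a)|\le4\Lambda H_0\delta$ on $A_\delta$, and the executed action has gap at most $10\Lambda H_0\delta=\epsilon/4$. Every gap is at most $2+\Lambda\le3\Lambda$, so the failure event adds at most $\epsilon/4$.

A layer has at most $(|A_\delta|I)^{H_0}$ vertices for the tree, $(2+1/\delta)^p$ for the grid and $(|A_\delta|I)^{m_0}$ for the window. The work per vertex and the number of layers are $\mathrm{poly}(1/\epsilon)$. This gives the three costs. ∎

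### B.2 The sample lower bound

We use the model of Section 4.1. Draw all keys, and all masks outside phase $n-1$, independently and uniformly.

For a fixed seed, each coordinate of (2) is $L$-Lipschitz in $s$ and 1-Lipschitz in $z$. The reward (3) is 1-Lipschitz. The model is therefore $L$-contractive with a pathwise contractive sampler, whatever the secrets are.

Only a nearest lattice point can contribute to the maximum in (2). To each real or simulated transition we associate the edge $e(\lambda,w)$, where $\lambda$ is a nearest lattice point chosen by a fixed rule. The next state can be computed from the query, $w$ and $B(e)$. We may therefore assume that the planner creates edges and observes $w$ and $B(e)$.

A *complete path* is a path of live edges from phase 0 to phase $n-1$.

**Lemma B.1.** *We have $V_H(s_0)\ge P\lfloor H/n\rfloor$. Every trajectory has total reward at most $PH/n$. Its total reward is at most 0 if its edges contain no complete path.*

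*Proof.* Consider an agent that plays the correct symbol, echoes $b/\theta$ and guesses the key. It stays at legal points. By (1), all its forward edges have signal 1, so it earns $P$ once every $n$ steps and 0 otherwise.

For the upper bounds, call a step *clean* if $(s_t,z_t)$ is at distance less than $2P$ from a legal point. That point is unique. An unclean step earns $-P$. A clean step earns at most $P$ if its legal point has a prize, and at most 0 otherwise.

Suppose that steps $t$ and $t+1$ are clean, and let $e_t$ be the edge at step $t$. By (2), $s_{t+1}$ is within $2P$ of the state with name $w_t$, the shifted lattice register and last coordinate $\theta B(e_t)$. Since $4P<\theta<\eta$, the legal point at step $t+1$ has exactly this state. Its node $v$ is therefore the target of $e_t$, and its echo satisfies
$$\beta\oplus c(v)=B(e_t)\oplus c(v)=g(e_t).$$

Along a clean run the phase advances by one at each step. Suppose that a prize step is preceded by $n-1$ steps of the same run. The mask at phase $n-1$ is zero, so the incoming edge has signal 1. Applying (1) backward shows that all $n-1$ preceding edges are live, and they form a complete path. Such prizes occupy disjoint intervals of $n$ steps, so there are at most $H/n$ of them.

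A maximal clean run has at most one other prize. It has none if it begins at time 0, because the initial phase is 0. Otherwise that prize is cancelled by the unclean step just before the run. ∎

**Lemma B.2.** *A planner that creates at most $N$ edges creates a complete path with probability at most*
$$2N^2G^{-\ell}+N(2/3)^{n-1}.$$

*Proof.* A *collision* occurs when a drawn name equals the name of the current source or of an endpoint of an earlier edge. Its probability is at most $2N^2G^{-\ell}$. Stop the process just before the first collision. The edges then form a forest. Each node has at most one incoming edge, which is created before its outgoing edges.

We generate this process in an equivalent way that draws keys only when they are needed. If a new edge has a target $v'$ outside phase $n-1$, then $c(v')$ is a fresh uniform bit. Hence $B(e)$ is uniform and independent of the past and of all keys. We may draw $B(e)$ directly and define $c(v')=B(e)\oplus g(e)$, without reading any key. Roots outside phase $n-1$ receive independent uniform masks.

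If the target has phase $n-1$, we must report $B(e)=g(e)$. We *evaluate* an edge $e$ with source $v$ recursively:

1. If $e$ is not forward, return 0.
2. Read $\kappa(v)$, drawing it if it has not been read. If $e$ is not live, return 0.
3. Mark $v$ as *passed*. If $v$ has phase 0, return 1.
4. Return $\beta\oplus c(v)$. If $v$ is not a root, obtain $c(v)$ by evaluating its incoming edge.

Keys are read only in step 2. An edge is evaluated only if its target has phase $n-1$ or has been passed.

Fix $j\le n-2$. Let $N_j$ count the passed nodes of phase $j$, and let $E_j$ count the distinct evaluated forward edges that leave phase $j$. Then $E_{n-2}\le N$, and $E_j\le N_{j+1}$ for $j<n-2$.

Let $U_j$ and $D_j$ count the nodes of phase $j$ whose first evaluated forward edge is live and not live, respectively. The guess on that edge was fixed before the key was drawn, so $\mathbb EU_j=\mathbb ED_j$. Put $Y_j=N_j-U_j$. A node counted by $Y_j$ is also counted by $D_j$, and it has a second evaluated forward edge. Thus
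$$Y_j\le D_j,\qquad E_j\ge U_j+D_j+Y_j.$$
It follows that
$$2\,\mathbb EE_j\ge3\,\mathbb EU_j+\mathbb ED_j+2\,\mathbb EY_j\ge3\,\mathbb EN_j.$$
Iterating gives $\mathbb EN_0\le N(2/3)^{n-1}$.

Finally, evaluating the last edge of a complete path marks the source of every edge on the path as passed. A complete path therefore forces $N_0\ge1$, and Markov's inequality finishes the proof. ∎

*Proof of the lower bounds in Theorem 5.2.* Let the model ignore $k$ and all but one coordinate of $z$. Suppose that
$$512\,M^{m+1}\epsilon\le L^m.\tag{5}$$
Then $\eta=128n\epsilon/L$ is a permitted resolution, and $n\le1/\epsilon\le H$. Take $\ell=p-m-1$, assuming for now that it is positive.

If the budget satisfies $N\le\min\{G^{\ell/2}/4,\ (3/2)^{n-1}/8\}$, Lemma B.2 bounds the probability of a complete path by $1/4$. By Lemma B.1, the regret averaged over the secrets is at least
$$P\Big\lfloor\frac Hn\Big\rfloor-\frac{PH}{4n}\ge\frac{PH}{4n}=2\epsilon H.$$
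Some fixed choice of secrets has at least this regret.

We also have $\log\mathcal N\ge\log H\ge\log(1/\epsilon)$, which absorbs additive constants. Therefore, whenever (5) holds and $p\ge2(m+1)$,
$$\log\mathcal N\ge c\min\{p\log G,\ n\}.\tag{6}$$

For the general bound, take
$$m=\big\lceil\sqrt{\log(1/\epsilon)}\big\rceil,\qquad M=\Big\lfloor\big(L^m/(512\epsilon)\big)^{1/(m+1)}\Big\rfloor.$$
For small $\epsilon$ we have $M\ge2$ and $G\ge8$, condition (5) holds, and
$$n\ge2^{-m}\big(L^m/(512\epsilon)\big)^{m/(m+1)}\ge\epsilon^{-1}e^{-C\sqrt{\log(1/\epsilon)}}.$$
The claim follows from (6) if $p\ge2(m+1)$. Otherwise $p\le\log(1/\epsilon)\le\log\mathcal N$.

For the improved bound, put $\alpha'=(1+\alpha)/2$. Fix $m$ with $m/(m+1)>\alpha'$, and take $M=\lceil\epsilon^{-\alpha'/m}\rceil$. For small $\epsilon$, condition (5) holds, $n\ge\epsilon^{-\alpha'}\ge p\log(1/\epsilon)$, and $G=\Theta_\alpha(\epsilon^{-(1-\alpha')})$. Now (6) gives the claim if $p\ge2(m+1)$. For smaller $p$, use $\log\mathcal N\ge\log(1/\epsilon)$. ∎

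*Proof of Corollary 5.5.* Use the $4M$ elements of $Z$ as discrete actions, with duplicates if $K>4M$. Lemmas B.1 and B.2 still apply. The largest $m$ satisfying (5) has $(M/L)^m=\Theta(1/\epsilon)$, so $n=\Theta(\epsilon^{-\log M/\log(M/L)})$. For small $\epsilon$ we have $p\ge\max\{n,2(m+1)\}$, and (6) gives the result. ∎

### B.3 PSPACE-completeness

We use the model of Section 4.2. For a position $\pi$ with round $j<n$ and a message $\mu$, let $\chi_\pi(\mu)$ be the probability that the next position is true. Let $\iota_\pi(\mu)$ indicate that $\mu$ is admissible.

**Lemma B.3.**

1. *If $\pi$ is true, some admissible message has $\chi_\pi=1$.*
2. *If $\pi$ is false, every admissible message has $\chi_\pi\le4/q$.*
3. *The multiset $\{\chi_\pi(\mu)\}_\mu$ depends only on $j$. The multiset $\{(\chi_\pi(\mu),\iota_\pi(\mu))\}_\mu$ depends only on $j$ and on whether $\pi$ is true.*

*Proof.* In a sum round, let $h^*(r_l)$ be the next target. Then $h^*$ has degree at most 4, and the current target is $h^*(0)+h^*(1)$. Let $\Delta$ be the claim minus the current target.

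As $h$ ranges over the messages, $\bar h=h-h^*$ ranges over all polynomials of degree at most 4. The value $\chi_\pi(h)$ is the fraction of $\mathbb F$ on which $\bar h$ vanishes. The message is admissible exactly when $\bar h(0)+\bar h(1)=\Delta$.

If $\Delta=0$, take $\bar h=0$. If $\Delta\ne0$, every admissible $\bar h$ is nonzero and has at most four roots. In that case the bijection $\bar h\mapsto\bar h/\Delta$ preserves roots and turns admissibility into $\bar h(0)+\bar h(1)=1$. This proves all three claims for sum rounds.

In a gate round, the pair $(F_{i+1}(r,0),F_{i+1}(r,1))$ has $\chi_\pi=1$, and it is admissible exactly when $\pi$ is true. Every other pair has $\chi_\pi=1/q$, because a nonzero linear form in $(\lambda_0,\lambda_1)$ vanishes with that probability. Every dummy also has $\chi_\pi=1/q$. Exactly $q^2$ messages are admissible, so the three claims follow. ∎

**Lemma B.4.** *The model of Section 4.2 is $L$-contractive for some metric.*

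*Proof.* For a state $s=(\pi,\psi)$ with round $j<n$, put
$$\mathsf C(s)=(j,\chi_\pi\circ\psi),\qquad\mathsf D(s)=\iota_\pi\circ\psi.$$
For $j=n$, put $\mathsf C(s)=n$ and let $\mathsf D(s)$ be the truth value of $\pi$. For $s\ne s'$ define
$$d_0(s,s')=\begin{cases}1&\mathsf C(s)\ne\mathsf C(s'),\\L&\mathsf C(s)=\mathsf C(s')\text{ and }\mathsf D(s)\ne\mathsf D(s'),\\L^{j+2}&\text{otherwise},\end{cases}$$
where $j$ is the common round. The underlying partitions are nested and the distances decrease along them, so $d_0$ is an ultrametric. Write $W_0$ for its Wasserstein distance.

The permutation in the next state is uniform and independent of the next position. By Lemma B.3(3), the conditional law of $\mathsf C$ given the next position depends only on its round. The conditional law of $(\mathsf C,\mathsf D)$ depends only on its round and its truth value.

Fix a grid action $(j',\mu)$ and states $s\ne s'$. Both successors have round $j'$, so they can be coupled to have the same $\mathsf C$. Hence $W_0\le L$, which is the required bound when $d_0(s,s')=1$.

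Suppose instead that $\mathsf C(s)=\mathsf C(s')$, so that $d_0(s,s')\ge L^{j+2}$. If the action resets the position, the two successor laws are identical. Otherwise both successors have round $j+1$, and they are true with the same probability $\chi_\pi(\psi(\mu))$. They can then be coupled to have the same $(\mathsf C,\mathsf D)$, which gives
$$W_0\le L^{j+3}\le L\,d_0(s,s').$$

Set $d_S=d_0/J$. For a fixed action, the reward (4) is a function of $(\mathsf C,\mathsf D)$. States with different rewards are therefore at distance at least $L/J=2\rho$, so $R$ is 1-Lipschitz in $s$. Linear interpolation preserves both bounds in $s$.

At adjacent grid actions, rewards differ by at most $2\rho\le1/J$. The transition laws are within Wasserstein distance $1/J$, because that bounds the diameter. The interpolated $R$ and $T$ are thus 1-Lipschitz in $z$. ∎

*Proof of Theorem 5.3.* For membership, $Q_h(s,\cdot)$ is linear between grid points, so it suffices to maximize over the grid. Depth-first evaluation of the Bellman recursion, enumerating actions and seeds, has depth $H$ and uses rationals of polynomial length. This takes polynomial space and does not use the promise.

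For hardness, truth of quantified CNF formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). To limit occurrences, replace the occurrences of each variable $y$ by new variables $y^1,\dots,y^r$, quantified existentially and innermost. Add the cycle of implications $y\to y^1\to\dots\to y^r\to y$. This preserves truth, and each variable now occurs at most three times.

The model of Section 4.2 can be built in polynomial time. Since $q^5$ is polynomial, a state has polynomial length. A uniform integer below $(q^5)!\,q^3$ supplies the permutation and the random field elements. The circuits only check admissibility, update claims and evaluate the final target, and they never evaluate any $F_i$. Lemma B.4 establishes the promise.

Take $H=n+1$. If $\Phi$ is true, then $\pi_0$ is true. By Lemma B.3(1), legal play reaches a true position at round $n$, so $V_H(s_0)\ge\rho$.

If $\Phi$ is false, let $Y_t$ indicate that the position at time $t$ is true, so that $Y_0=0$. We claim that every grid action satisfies
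$$\mathbb E\big[R(s_t,a_t)/\rho+Y_{t+1}-Y_t\ \big|\ s_t,a_t\big]\le4/q.$$

- For an illegal action, $R/\rho\le Y_t-1$, so the expression is at most 0.
- For a legal action at round $n$, $R/\rho=Y_t$ and the next position is the false position $\pi_0$. The expression is 0.
- For a legal action at an earlier round, $R=0$. The bound is immediate if $Y_t=1$, and it follows from Lemma B.3(2) if $Y_t=0$.

Summing over $t$ gives $V_H(s_0)\le4\rho H/q\le\rho/4$. The choices $\tau=\rho/4$ and $1/\epsilon=\lceil2H/\rho\rceil$ separate the two cases, and $1/\epsilon$ is polynomial in the size of $\Phi$. ∎
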